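# RECOVERING UTILITIES AND BELIEFS FROM AGGREGATE RISK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected utility generates a quantifier of risk through the optimized certainty equivalent, and such quantifiers are often averaged. This article asks whether the average reveals the utilities and beliefs that went into it. The probability space is atomless and separable, and the utilities are monotone, concave and normalized, with their linear parts removed. For Lipschitz utilities, we describe all pairs of mixtures that have the same average. Each such utility carries a quantile level. Every mixture with a given distribution of levels can be recovered if and only if that distribution dominates no nonzero polynomial density. Finite mixtures can always be recovered. That remains true when utilities whose slopes grow without bound, such as exponential, logarithmic and power utilities, are admitted in the mixture and in its possibly infinite competitors.

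Keywords: *risk quantification, regret, optimized certainty equivalents, mixtures, identification, heterogeneous beliefs, superquantiles*

## 1 Many utilities behind one risk

A utility function $u$ for money can be turned into a regret function $v(x)=-u(-x)$ for losses. Together with a probability measure $\bar P$, it assigns to a random loss $X$ the risk

$$\min_{C\in\mathbb R}\{\,C+E_{\bar P}[v(X-C)]\}.\tag{1.1}$$

This is the optimized certainty equivalent of Ben-Tal and Teboulle [2], which includes the minimization formula for superquantiles [13]. Rockafellar [12] presents it as the main link between utility and risk, and allows $\bar P$ to differ from the nominal measure. Weighted averages of such quantifiers are again quantifiers of risk [12, 14]. They arise when a committee pools the assessments of its members, when superquantiles are mixed [1, 8], or when a decision maker averages over doubtful models [16].

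Can the passage from utility to risk be reversed once an average has been taken? An average of expected utilities under a common belief reveals only the average utility function. In an average of the risks (1.1), however, every member chooses its own $C$, and much more may survive.

Earlier answers concern a single member or a restricted family. One regret function can be recovered from (1.1), as shown in [2] and more generally by Blier-Wong, Lauzier and Van Oosten [3]. They also axiomatize the class and observe that it is not closed under averaging. Liebrich and Wang [9] recover a single belief. The mixing measure is known to be unique within the one-parameter family of superquantiles [1, 8] and within that of exponential utilities [10]. Related questions have been studied for random choice by Gul and Pesendorfer [6] and for consumer demand by Sandomirskiy and Ushchev [15].

Here both the utility function and the belief vary over infinite-dimensional classes. Theorem 1 finds all coincidences between mixtures of Lipschitz utilities. Theorem 2 treats finite mixtures of utilities whose slopes tend to infinity. Theorem 3 combines them. Once linear parts are set aside, a finite mixture of these two kinds has no other representation as a mixture of them. Continuous mixtures can have several, and for Lipschitz utilities we determine exactly which distributions of quantile levels permit that. Infinite mixtures of utilities with unbounded slope are not classified.

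We work on an atomless probability space $(\Omega,\mathcal F,P_0)$ for which $\mathcal L^2$ is separable. The symbol $E$ refers to $P_0$, and losses belong to $\mathcal L^\infty$. A belief $\bar P$ is represented by its density $\bar Q$ in

$$\mathcal P_0=\{\,Q\in\mathcal L^2\mid Q\ge0,\ E[Q]=1\}.$$

We take $0\cdot\infty=0$. A polynomial of negative degree is the zero polynomial.

## 2 How should a mixture be understood?

As in [12], a *regret function* is a lower semicontinuous, nondecreasing, convex function $v:\mathbb R\to(-\infty,\infty]$ with $v(0)=0$ and $v(x)>x$ for $x\ne0$. Put $d=\sup\{x\mid v(x)<\infty\}$. Let $w$ be the right derivative of $v$, with $w=\infty$ from $d$ onward. Then $w$ is nondecreasing and right continuous, $v(x)=\int_0^xw$, and

$$0\le w<1\ \text{ on }(-\infty,0),\qquad w>1\ \text{ on }(0,\infty).\tag{2.1}$$

Because of (2.1), $w$ can be recovered from any one of its translates. We admit two kinds of regret function:

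$$\begin{array}{ll}\textit{Lipschitz:}& w(\infty)<\infty,\\ \textit{steep:}& w(x)\to\infty\ \text{ as } x\nearrow d.\end{array}$$

Every finite regret function is of one of these kinds. Exponential, logarithmic and power utilities lead to steep ones. The only functions left out are those whose domain ends at a finite slope, and Section 5 gives the reason.

One source of nonuniqueness has to be removed at the outset. If $\beta=w(-\infty)$, then $v(x)=\beta x+(1-\beta)v_0(x)$ for a regret function $v_0$ with slope $0$ at $-\infty$. The risk (1.1) splits into $\beta E[\bar QX]$ plus $1-\beta$ times the risk for $v_0$. In an average, all these linear terms merge into one.

We therefore define an *agent* to be a pair $a=(v,\bar Q)$ in which $\bar Q\in\mathcal P_0$ and $v$ is Lipschitz or steep with $w(-\infty)=0$. Its risk (1.1) is denoted by $\mathcal R_a(X)$. Agents carry the $\sigma$-field generated by the values $w(x)$ and $E[\bar Qf]$ for $f\in\mathcal L^\infty$.

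A *population* is a pair $(Q_0,\mu)$, where $0\le Q_0\in\mathcal L^1$ and $\mu$ is a nonnegative measure on agents with total mass $1-E[Q_0]$. Its *aggregate* is

$$\mathcal R(X)=E[Q_0X]+\int\mathcal R_a(X)\,d\mu(a).\tag{2.2}$$

Since $\mathcal R(X)$ is the constant loss ranked equally with $X$, knowing the aggregate is the same as knowing the preferences it expresses.

The minimization in (1.1) can be traded for an integration. The formula below extends the Choquet integral for superquantiles, and is in the spirit of the mixture representations of scoring functions in [5].

**Lemma 1.** *For every agent $a$ and all $X,X'\in\mathcal L^\infty$,*

$$\mathcal R_a(X)-\mathcal R_a(X')=\int_{-\infty}^{\infty}\Big(\min\{1,E[\bar Qw(X+u)]\}-\min\{1,E[\bar Qw(X'+u)]\}\Big)du.\tag{2.3}$$

**Proof.** Suppose $|X|,|X'|\le M$. Monotonicity of $w$ gives

$$\int_{-\infty}^{\infty}\Big(\min\{\kappa,w(u+M)\}-\min\{\kappa,w(u-M)\}\Big)du\le2M\kappa\quad\text{for }\kappa>0,\tag{2.4}$$

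so the integral in (2.3) converges absolutely. Let $G(u)=-u+E[\bar Qv(X+u)]$ and $\Phi(u)=E[\bar Qw(X+u)]$. For $K>M$ we have $G(u)=G(-K)+\int_{-K}^u(\Phi-1)$. The function $\Phi$ is nondecreasing and crosses $1$ in $[-M,M]$. Hence

$$\mathcal R_a(X)=\min G=G(-K)+\int_{-K}^K(\min\{1,\Phi\}-1)\,du.$$

Subtract the same expression for $X'$. The two values of $G(-K)$ differ by at most $2Mw(M-K)$, which tends to $0$ as $K\to\infty$. □

For a Lipschitz agent, put $b=w(\infty)$ and call $\alpha=1-1/b\in(0,1)$ its *level*. Its *benchmark* is a random variable $Z$ with distribution function $w/b$, independent of the scenario. Then $v(x)$ is $b$ times the mean of $(x-Z)_+-(-Z)_+$. When $Z$ is integrable, it follows that $\mathcal R_a(X)$ is, up to a constant, the $\alpha$-superquantile of $X-Z$ under the agent's belief. In every case (2.3) becomes

$$(1-\alpha)\,\mathcal R_a(X)=\int_{-\infty}^{\infty}\Big(\min\{1-\alpha,F(u)\}-\min\{1-\alpha,F_0(u)\}\Big)du,\tag{2.5}$$

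where $F$ and $F_0$ are the distribution functions of $Z-X$ and $Z$ under that belief.

This formula shows that recovery can fail. Let all agents have $\bar Q=1$ and the same benchmark law up to translation, and give $\alpha$ the density $2(1-\alpha)$. For all but countably many $\alpha$, a translation achieves (2.1). Since $2\int_0^1\min\{c,y\}dc=1-(1-y)^2$, the aggregate is the mean of

$$\max\{X_1-Z_1,X_2-Z_2\}-\max\{-Z_1,-Z_2\},$$

where all four variables are independent copies of $X$ or $Z$. This depends on the benchmark only through the law of $Z_1-Z_2$. An asymmetric benchmark and its mirror image thus yield two populations with no agent in common and the same aggregate.

## 3 When do two populations produce the same risk?

In that example the density of the levels was a polynomial. The next lemma shows that polynomials are always involved.

There is a geometric reason. By (2.3), an aggregate is an integral of hinge functions, as in the work of Henkin and Shananin [7] on Radon transforms. In their setting all positive normals are available, and the measure is determined. Here the normals are limited by having to be probabilities. Limited data can leave objects invisible, as is familiar in tomography [11].

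**Lemma 2.** *Suppose the populations $(Q_0,\mu)$ and $(\tilde Q_0,\tilde\mu)$ have the same aggregate, and put $\sigma=\mu-\tilde\mu$. Then $Q_0=\tilde Q_0$. Furthermore, let $s=s(a,u)$ be one of*

$$\text{(i)}\ \ s=w(\infty),\qquad\qquad\text{(ii)}\ \ s=\frac1r\sum_{k=1}^rw(z_k+u)\ \text{ for fixed } z_1,\dots,z_r\ge0.$$

*For $i=1,\dots,m$, take random variables $0\le f_i\le1$ and numbers $x_i'<x_i$, with $x_i\le0$ in case (ii). Then there is a polynomial $p$ of degree at most $m-3$ such that, for all bounded Borel sets $S\subset(1,\infty)$,*

$$\iint_{s\in S}\ \prod_{i=1}^mE[\bar Qf_i]\big(w(x_i+u)-w(x_i'+u)\big)\,du\,d\sigma=\int_Sp(s)\,ds.\tag{3.1}$$

**Proof.** A *randomized loss* $Y$ will mean a finite list of real values $y_j$, with weights $\theta_j$ that are positive random variables summing to $1$. Put

$$\Phi_Y(a,u)=\sum_jE[\bar Q\theta_j]\,w(y_j+u),\qquad\gamma(Y)=\sum_jy_jE[(\tilde Q_0-Q_0)\theta_j].$$

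We use the theorem of Dvoretzky, Wald and Wolfowitz [4]. On an atomless space, given finitely many $Q\in\mathcal L^1$, it provides a partition $(A_j)$ with $E[Q1_{A_j}]=E[Q\theta_j]$ for each of them. Apply it to $\tilde Q_0-Q_0$ and the first $n$ terms of a dense sequence in $\mathcal L^2$. The losses $X_n=\sum_jy_j1_{A_j}$ then satisfy $E[\bar Qw(X_n+u)]\to\Phi_Y(a,u)$ for all $a$ and $u$. Infinite values of $w$ cause no difficulty, because the limiting weights are positive. Lemma 1 and dominated convergence through (2.4) give

$$\iint\big(\min\{1,\Phi_Y\}-\min\{1,\Phi_{Y'}\}\big)\,du\,d\sigma=\gamma(Y)-\gamma(Y').\tag{3.2}$$

Fix $Y$ and $Y'$ with values in $[-M,M]$, nonpositive in case (ii). Then $\Phi_Y,\Phi_{Y'}\le s$. Take $t,\varepsilon>0$ with $t+\varepsilon<1$, and build a new randomized loss as follows. With probability $\varepsilon$ it follows $Y$. With probability $1-t-\varepsilon$ it equals $-L$. With probability $t$ it equals $L$ in case (i), and is uniform on the $z_k$ in case (ii). Do the same with $Y'$, apply (3.2), and let $L\to\infty$. The integrand is bounded in absolute value by $\min\{1,\varepsilon w(u+M)\}-\min\{1,\varepsilon w(u-M)\}$, so (2.4) justifies the limit:

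$$\iint\big(\min\{1,ts+\varepsilon\Phi_Y\}-\min\{1,ts+\varepsilon\Phi_{Y'}\}\big)\,du\,d\sigma=\varepsilon\big(\gamma(Y)-\gamma(Y')\big).\tag{3.3}$$

Points with $s=0$ or $s=\infty$ contribute nothing. At the other points put

$$c=1/s,\qquad y=c\,\Phi_Y,\qquad y'=c\,\Phi_{Y'},\qquad d\tau=s\,du\,d\sigma.$$

Then $y,y'\in[0,1]$, and $\int_{c>\delta}|y-y'|\,d|\tau|<\infty$ for every $\delta>0$, by (2.4) with $\kappa=1/\delta$. The integrand in (3.3) equals $s\varepsilon\int_{y'}^y1\{t+\varepsilon\rho<c\}\,d\rho$.

Let $\varphi\in C_c^\infty(0,1)$ and $\Psi(c)=\int_{-\infty}^c\varphi$. Multiply (3.3) by $\varphi(t)/\varepsilon$ and integrate in $t$. For all small $\varepsilon>0$ this gives

$$\int\!\!\int_{y'}^y\Psi(c-\varepsilon\rho)\,d\rho\,d\tau=\big(\gamma(Y)-\gamma(Y')\big)\Psi(1).\tag{3.4}$$

Let $\tau_m$ be the image of $(y^m-y'^m)\,d\tau$ under $c$, restricted to $(0,1)$. For $m\ge2$, differentiate (3.4) $m-1$ times and let $\varepsilon\to0$. This is legitimate because $\Psi$ has bounded derivatives and vanishes to the left of some $\delta>0$. The result is $\int\varphi^{(m-2)}d\tau_m=0$. Hence $\tau_m$ has a polynomial density $q$ of degree at most $m-3$.

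For $m=1$, let $\varepsilon\to0$ in (3.4) with $\Psi\in C_c^\infty(0,1)$. This shows that $\tau_1=0$. In case (i) we always have $c<1$, so the left side of (3.4) then tends to $0$ for every $\varphi$. Thus $\gamma(Y)=\gamma(Y')$ for all $Y$ and $Y'$, which means $Q_0=\tilde Q_0$.

Returning to the variable $s$, we have

$$\iint_{s\in S}(\Phi_Y^m-\Phi_{Y'}^m)\,du\,d\sigma=\int_Ss^{m-3}q(1/s)\,ds,\tag{3.5}$$

and $s^{m-3}q(1/s)$ is a polynomial of degree at most $m-3$.

Finally, let $Y'$ give weight $1/(2m)$ to each entry of the list $x_1,\dots,x_m,x_1',\dots,x_m'$. For $J\subset\{1,\dots,m\}$, obtain $Y_J$ from it by moving the weight $f_i/(4m)$ from $x_i'$ to $x_i$ for each $i\in J$. The sum $\sum_J(-1)^{m-|J|}(\Phi_{Y_J}^m-\Phi_{Y'}^m)$ is $m!\,(4m)^{-m}$ times the product in (3.1). So (3.1) follows from (3.5). □

Case (i) has an interpretation in terms of sampling. An *$m$-sample* from a Lipschitz agent consists of independent pairs $(\omega_i,Z_i)$, $i=1,\dots,m$. Each $\omega_i$ is drawn from the agent's belief, and each $Z_i$ is drawn independently from its benchmark law.

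A *test of order $m$* is a bounded measurable function $h$ on $(\Omega\times\mathbb R)^m$ that is unchanged when one constant is added to all the real arguments. Let $E_a[h]$ be its mean over an $m$-sample, and define a signed measure on $(0,1)$ by

$$\lambda_h(A)=\int_{\{a\text{ Lipschitz},\ \alpha\in A\}}E_a[h]\,d\mu(a).$$

The choice $h=1$ gives the *level distribution* $\lambda$ of the population.

**Theorem 1: coincidence of aggregates.** *Two populations $(Q_0,\mu)$ and $(\tilde Q_0,\tilde\mu)$ have the same aggregate if and only if*

(a) *$Q_0=\tilde Q_0$;*

(b) *for every $m\ge1$ and every test $h$ of order $m$, there is a polynomial $p_h$ of degree at most $m-3$ with*

$$d(\lambda_h-\tilde\lambda_h)=(1-\alpha)\,p_h(\alpha)\,d\alpha;\tag{3.6}$$

(c) *their steep agents contribute the same functional to (2.2).*

*For populations of Lipschitz agents, (a) and (b) are therefore a complete criterion.*

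**Proof.** Suppose the aggregates agree. Lemma 2 gives (a). For a bounded measurable $g$ that vanishes outside some set $\Omega^m\times(-R,R]^m$, define the test

$$g^\circ(\omega,z)=\int g(\omega,z_1-u,\dots,z_m-u)\,du.$$

If $g=\prod_if_i(\omega_i)1_{(x_i',x_i]}(z_i)$, case (i) of (3.1) reads $\int_{b\in S}b^mE_a[g^\circ]\,d\sigma=\int_Sp(s)\,ds$. The substitution $s=1/(1-\alpha)$ turns this into (3.6) for $h=g^\circ$.

The tests of order $m$ that satisfy (3.6) form a vector space. It is closed under bounded pointwise limits, because the measures allowed on the right form a space of finite dimension. By the monotone class theorem it contains every $g^\circ$. Given any test $h$, take

$$g=h\cdot1_{[0,1]}(z_1)\cdot1\{\max_i|z_i-z_1|\le R\}.$$

Then $g^\circ\to h$ boundedly as $R\to\infty$. This proves (b).

Both the necessity of (c) and the converse will follow once we show that (b) makes the Lipschitz agents contribute equally. So assume (b), restrict $\sigma=\mu-\tilde\mu$ to those agents, and write $c=1-\alpha$. Fix $X$ with $|X|\le M$. For an $N$-sample, let $\hat F$ and $\hat F_0$ be the empirical distribution functions of $Z_i-X(\omega_i)$ and of $Z_i$. For a function $\chi$ on $[0,1]$, put

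$$h_\chi=\int_{-\infty}^{\infty}\big(\chi(\hat F(u))-\chi(\hat F_0(u))\big)\,du.$$

This is a test of order $N$, and it depends linearly on the values $\chi(j/N)$.

Let $\chi_c(y)=\min\{c,y\}$. Since $\hat F_0(u-M)\le\hat F(u)\le\hat F_0(u+M)$, we have $|h_{\chi_c}|\le cM$. The mean of $|\hat F(u)-\hat F_0(u)|$ is at most $F_0(u+M)-F_0(u-M)$, which is integrable in $u$. The law of large numbers and (2.5) therefore give

$$\int\mathcal R_a(X)\,d\sigma=\lim_{N\to\infty}\int c^{-1}E_a[h_{\chi_c}]\,d\sigma.\tag{3.7}$$

Fix $N$, and write the polynomial in (3.6) for $h_\chi$ as $\sum_kL_k(\chi)c^k$. Each $L_k$ is linear in the values $\chi(j/N)$. Expanding $\chi_c$ in those finitely many values, we find that the integral on the right of (3.7) is

$$\int_0^1\sum_kL_k(\chi_c)\,c^k\,dc=\sum_kL_k(\psi_k),\qquad\psi_k(y)=\int_0^1c^k\min\{c,y\}\,dc=\frac y{k+1}-\frac{y^{k+2}}{(k+1)(k+2)}.$$

For $\chi(y)=y^m$, the test $h_\chi$ is the average over all index lists $i_1,\dots,i_m$ of

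$$\max_lZ_{i_l}-\max_l\big(Z_{i_l}-X(\omega_{i_l})\big).$$

Each of these is a test involving at most $m$ sample points. By (b), $L_k(y^m)=0$ whenever $m\le k+2$. Thus every $L_k(\psi_k)$ vanishes, and so does (3.7). □

Tests of orders $1$ and $2$ have $p_h=0$. The aggregate therefore always determines the level distribution. At almost every level it also determines the first two moments of the beliefs and the law of $Z_1-Z_2$. Information about Lipschitz agents can be lost only from the third order on.

The level distribution has a direct meaning. For a Lipschitz agent, $v(tx)/t\to b\max\{0,x\}$ locally uniformly as $t\to\infty$. Hence $\mathcal R_a(tX)/t$ tends to the $\alpha$-superquantile of $X$. Under a common belief, $\lambda$ is the weighting of superquantiles that the Lipschitz agents display at large stakes.

## 4 What happens with steep regret?

Steep agents have no level in $(0,1)$ and require another argument. It draws on two classical ideas. A positive measure with few atoms is determined by few moments, as in Prony's method. A function whose translates span a space of finite dimension solves a differential equation with constant coefficients, as in Levi-Civita's functional equation.

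**Theorem 2: finitely many steep agents.** *Let $\mu$ and $\tilde\mu$ be finite nonnegative measures on the steep agents, with $\mu$ finitely supported. If $\int\mathcal R_a(X)\,d\mu=\int\mathcal R_a(X)\,d\tilde\mu$ for all $X\in\mathcal L^\infty$, then $\mu=\tilde\mu$.*

**Proof.** Suppose $\mu\ne\tilde\mu$, and subtract their common part. Taking $X=1$ shows that the remainders have equal mass, which we scale to $1$. We then have two populations with the same aggregate. The measure $\mu$ has atoms $a_1,\dots,a_n$, with $n\ge1$, and $\tilde\mu\{a_j\}=0$ for each $j$. We will reach a contradiction.

*Step 1: coordinates.* Choose a countable family of random variables $0\le f\le1$ that contains $1$ and has dense span in $\mathcal L^2$. Let $I$ be the set of pairs $(f,x)$ with $f$ in this family and $x\le0$ rational. When $w(u)<\infty$, put

$$\zeta(a,u)=\big(E[\bar Qf]\,w(x+u)\big)_{(f,x)\in I}\in\mathbb R^I.$$

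The coordinate $(1,0)$ is $s=w(u)$, and all coordinates lie in $[0,s]$. For $0<u<d$, the point $\zeta(a,u)$ determines $u$ measurably, by (2.1). It also determines $\bar Q$ and the restriction of $w$ to $(-\infty,u]$.

Let $\nu$ and $\tilde\nu$ be the images under $\zeta$ of $d\mu\,du$ and $d\tilde\mu\,du$ on $\{0<u<d\}$. Apply Lemma 2 in case (ii), with $r=1$ and $z_1=0$, and let $x_i'\to-\infty$.

First take $m=1$, $f_1=1$ and $x_1=0$. Monotone convergence shows that $s$ has the same distribution under $\nu$ and $\tilde\nu$. That distribution is finite on bounded sets, since $\mu$ consists of finitely many steep agents. Dominated convergence now applies for every $m$. So for each polynomial $H$ of degree at most $m$ in finitely many coordinates, and all bounded Borel $S\subset(1,\infty)$,

$$\int_{s\in S}H\,d(\nu-\tilde\nu)=\int_Sp_H(s)\,ds,\qquad\deg p_H\le m-3.\tag{4.1}$$

*Step 2: $\nu$ and $\tilde\nu$ agree outside a subspace $W$ of finite dimension.* Let $S_0$ be a Lebesgue null set carrying the singular part of the distribution of $s$. On $\{s\in S_0,\ s<R\}$, the two measures live in the compact cube $[0,R]^I$ and have equal moments by (4.1). Hence they agree on $\{s\in S_0\}$.

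Disintegrate the remaining parts as $\int\nu_s\,ds$ and $\int\tilde\nu_s\,ds$. Except for countably many $s$, each equation $w_j(u)=s$ has at most one solution. So for almost every $s>1$, the measure $\nu_s$ is carried by at most $n$ points, and

$$\int H\,d(\nu_s-\tilde\nu_s)=p_H(s)\quad\text{for all }H.$$

Call such $s$ regular. Choose $2n$ regular values, and let $W$ be the span of the atoms of $\nu_s$ at those values.

Let $\ell$ be a linear form in finitely many coordinates that vanishes on $W$. Since $p_{\ell^2}=0$, at each chosen value $\ell$ vanishes almost everywhere for both $\nu_s$ and $\tilde\nu_s$. If $\deg H\le2n$, then $p_{\ell^2H}$ has $2n$ zeros and degree at most $2n-1$, so it is zero.

Consequently, at every regular $s$, the nonnegative measures $\ell^2\nu_s$ and $\ell^2\tilde\nu_s$ have equal moments up to order $2n$. They must coincide. Indeed, in any finite set of coordinates, the product of the squared distances to the atoms of the first measure shows that the second has no mass elsewhere. Interpolating polynomials then match the masses.

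Thus $\ell^2\nu=\ell^2\tilde\nu$. Since $W$ is the common zero set of countably many such forms, $\nu=\tilde\nu$ outside $W$.

*Step 3: the slopes solve one differential equation.* Fix $j$. Let $U\subset(0,d_j)$ be a bounded Borel set on which $\zeta(a_j,u)\notin W$. Evaluating $\nu$ and $\tilde\nu$ on the arc $\{\zeta(a_j,u)\mid u\in U\}$ gives

$$\mu\{a_j\}\,|U|\le\int_U\tilde\mu\{a\mid\zeta(a,u)=\zeta(a_j,u)\}\,du.$$

As $u\nearrow d_j$, the sets on the right decrease to $\{a_j\}$, because $a_j$ is steep. Their $\tilde\mu$-measure tends to $0$. Hence $\zeta(a_j,u)\in W$ for almost every $u$ near $d_j$. By right continuity, there is $u_j<d_j$ with

$$\zeta(a_j,u)\in W\quad\text{for all }u\in(u_j,d_j).\tag{4.2}$$

Consider any set of steep agents each of which has property (4.2). The corresponding translates $w(\cdot+u)$, restricted to $(-\infty,0)$, span a space of finite dimension. Differentiation in $u$ shows that this space is closed under the distributional derivative. By the Cayley–Hamilton theorem, all these functions $w$ solve one linear differential equation with constant coefficients on their intervals $(-\infty,d)$. Solutions are analytic and do not blow up at a finite point, so $d=\infty$.

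Apply this to $a_1,\dots,a_n$. All the points $\zeta(a_j,u)$ then span a space of finite dimension, and we enlarge $W$ to contain it. Now $\nu$ is carried by $W$, and by Step 2 so is $\tilde\nu$. Therefore $\tilde\mu$-almost every agent also has property (4.2), and the preceding paragraph applies again.

We conclude that, for $(\mu+\tilde\mu)$-almost every agent, $w$ belongs to one translation-invariant space $\mathcal E$ of finite dimension. The space may be taken to consist of analytic functions that tend to $0$ at $-\infty$. It is closed under differentiation.

*Step 4: continuation to small $s$.* Choose $z_1,\dots,z_r\ge0$ such that no nonzero member of $\mathcal E$ vanishes at all of them. Put $\Lambda(g)=r^{-1}\sum_kg(z_k)$. If $g\in\mathcal E$ is nonzero and nondecreasing, then $g$ and $g'$ are both nonnegative and nonzero. So $\Lambda(g)>0$ and $\Lambda(g')>0$.

The set $K$ of nondecreasing $g\in\mathcal E$ with $\Lambda(g)=1$ is therefore compact. Moreover, there is $\delta>0$ with $\Lambda(g')\ge\delta\Lambda(g)$ for every nondecreasing $g\in\mathcal E$. For $g\in K$, the map $u\mapsto\Lambda(g(\cdot+u))$ is thus an analytic diffeomorphism from $\mathbb R$ onto $(0,\infty)$. Denote its inverse by $u(g,s)$. Almost every agent's $w$ is a translate of a unique $g_a\in K$.

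Apply case (ii) of Lemma 2 with these $z_k$, so that now $s=\Lambda(w(\cdot+u))$. The set $\{u\mid1<s<R\}$ has length at most $\delta^{-1}\log R$, so we may again let $x_i'\to-\infty$. Changing variables from $u$ to $s$ gives a polynomial $p$ of degree at most $m-3$ such that, for almost every $s>1$,

$$p(s)=\int\frac{\prod_{i=1}^mE[\bar Qf_i]\,g_a\big(x_i+u(g_a,s)\big)}{\Lambda\big(g_a'(\cdot+u(g_a,s))\big)}\,d(\mu-\tilde\mu)(a).\tag{4.3}$$

By the implicit function theorem and the compactness of $K$, every $s>0$ has a complex neighborhood on which these integrands are holomorphic and uniformly bounded. The right side is therefore analytic on $(0,\infty)$, and (4.3) holds throughout that interval. The integrand is at most $s^m/(\delta s)$. Hence $p(s)=O(s^{m-1})$ as $s\searrow0$, which forces $p=0$.

The images under $\zeta$ of $d\mu\,du$ and $d\tilde\mu\,du$ on $\{1<s<R\}$ now have the same moments of every positive order. Neither charges the origin, so they are equal. Letting $R\to\infty$ and restricting to $u>0$, we get $\nu=\tilde\nu$. The argument for (4.2) then applies with $W=\{0\}$. This is impossible, since $w_j(u)>1$ for $u>0$. □

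## 5 Recovery versus coincidence

Say that a measure $\lambda$ on $(0,1)$ *dominates a polynomial* if some nonzero polynomial $p$ satisfies

$$\int_A|p(\alpha)|\,d\alpha\le\lambda(A)\quad\text{for all Borel sets }A\subset(0,1).\tag{5.1}$$

**Theorem 3: recovery of the population.**

(a) *Suppose the level distribution of a population does not dominate a polynomial, and its steep part is finitely supported. Then no other population has the same aggregate. This applies in particular whenever $\mu$ is finitely supported.*

(b) *Suppose $\lambda$ has mass at most $1$ and dominates a polynomial. Then two different populations with level distribution $\lambda$ have the same aggregate. Their agents can be taken to have $\bar Q=1$ and piecewise linear regret with two kinks.*

**Proof.** For (a), consider a second population with the same aggregate. Theorems 1 and 2 show that the linear terms, the steep parts and the level distributions agree. For a test with $|h|\le1$, we have $|\lambda_h-\tilde\lambda_h|\le2\lambda$. Since $\lambda$ dominates no polynomial, $p_h=0$ in (3.6).

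Draw a Lipschitz agent and then an infinite sample from it. We have just shown that the joint law of

$$\alpha,\qquad(\omega_i,\ Z_i-Z_1)_{i\ge1}$$

is the same for both populations. By the law of large numbers, these data almost surely determine $\bar Q$ and the distribution function $w(\cdot+Z_1)/b$, in a measurable way. They also determine $b=1/(1-\alpha)$, and then $w$ by (2.1). The Lipschitz parts therefore agree.

For (b), let $p$ satisfy (5.1) and have degree $k$. For $\alpha,\theta\in(0,1)$ with $\theta\ne1-\alpha$, consider the agent with $\bar Q=1$ and level $\alpha$ whose benchmark has two atoms at distance $1$. The left atom has mass $\theta$, and their position is fixed by (2.1). Different pairs $(\alpha,\theta)$ give different agents.

Let $\Pi$ be the Legendre polynomial of degree $k+3$ on $[0,1]$, so that $|\Pi|\le1$. Define

$$d\mu_\pm=d\lambda(\alpha)\,d\theta\ \pm\ (1-\alpha)\,p(\alpha)\,\Pi(\theta)\,d\alpha\,d\theta.$$

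These are distinct nonnegative measures with level distribution $\lambda$. Complete both to populations with the same constant $Q_0$.

For a test of order $m$, the value $E_a[h]$ is a polynomial in $\theta$ of degree at most $m$ that does not depend on $\alpha$. The two measures $\lambda_h$ thus differ by a constant multiple of $(1-\alpha)p(\alpha)\,d\alpha$. If $m\le k+2$, the constant is zero by orthogonality. If $m\ge k+3$, then $\deg p\le m-3$. By Theorem 1, the aggregates agree. □

The condition on $\lambda$ in (a) holds as soon as it gives no mass to some set of positive length. Among Lipschitz populations, this covers all countable ones, all those with a common bound on the slopes $b$, and all those whose levels exceed a positive threshold. It also covers one Lipschitz regret function combined with an arbitrary prior over beliefs. In that case the aggregate reveals both the function and the entire prior.

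Two further consequences concern all agents, Lipschitz or steep. The functionals $\mathcal R_a$ are linearly independent, since a linear relation would yield two finite populations with one aggregate. Also, an aggregate can equal a single $\mathcal R_a$ only if the whole population is concentrated on $a$.

Part (b) does not say that every population with such a $\lambda$ is unrecoverable. A mixture of ordinary superquantiles under $P_0$ is always determined, for example. The second-order tests $1\{z_1\ne z_2\}$ and $(f(\omega_1)-E[f])(f(\omega_2)-E[f])$ force any competitor to have constant benchmarks and belief $P_0$.

Three examples, all with $\bar Q=1$, show why the remaining hypotheses are there.

*Infinitely many steep agents.* For $c\in(0,1)$ and $\theta\in(0,1]$, let $w$ be the translate satisfying (2.1) of

$$c^{-1}\big((1-c)e^x+\theta\,1_{[0,\infty)}(x)\big).$$

Translations do not affect (2.3). With $A=E[e^{X+u}]$ and $B=P_0[X+u\ge0]$, we have

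$$\int_0^1\min\Big\{1,\frac{(1-c)A+\theta B}{c}\Big\}\,2c\,dc=1-\frac{(1-\theta B)^2}{1+A}.$$

If $c$ has density $2c$ and $\theta$ is independent of it, the aggregate depends only on the mean and variance of $\theta$. So finite support cannot simply be dropped from Theorem 2.

*A domain that ends at a finite slope.* If $v=\infty$ on $(0,\infty)$, the risk (1.1) equals $\sup X+E[v(X-\sup X)]$. This is affine in $v$, so the average of two such risks is a third one.

*Regret that is not monotone.* Write $\mathcal R[v]$ for (1.1). Then

$$\mathcal R[\,2\cosh x+2x\,]-\mathcal R[\,2\cosh x\,]=\mathcal R[\,e^{-x}-1+2x\,]-\mathcal R[\,e^x-1\,].$$

To see this, put $C_0=\frac12\log\big(E[e^X]/E[e^{-X}]\big)$. The right side is $2E[X]-2C_0$ by direct calculation. So is the left side, after substituting $C=C_0+D$ in the first minimization and $C=C_0-D$ in the second. Translating the graphs of the first two functions to achieve $v(0)=0$ and $v(x)\ge x$ changes their risks by the same constant. Without monotonicity, therefore, even a mixture of two utilities can fail to be recoverable from its risk.
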